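# A short proof of the Birgin–Castillo–Martínez convergence theorem for Augmented Lagrangian algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Castillo and Martínez defined a family of safeguarded Augmented Lagrangian algorithms, based on three axioms for the penalty function, for smooth inequality-constrained minimization on a compact convex set. They showed that every limit point is degenerate or satisfies the KKT conditions. Their proof consists of two separate arguments, one for bounded and one for unbounded multiplier estimates. In this paper the same theorem is obtained by one argument, from a single limit of normalized multipliers. The only tools are the Bolzano–Weierstrass theorem and the inequality that characterizes a projection.

**Key words:** Nonlinear programming, Augmented Lagrangian methods, global convergence, Fritz John conditions.

## 1 Introduction

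The problem studied here is

$$\text{Minimize } f(x) \quad \text{subject to } g(x)\le 0,\ x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a nonempty compact convex set and $f,g_1,\dots,g_m$ are real functions of class $C^1$ on a neighborhood of $\Omega$. No convexity is required of these functions, and (1) need not be feasible.

Birgin, Castillo and Martínez [3] introduced a model Augmented Lagrangian algorithm for (1). Their Theorem 2 says that, under three axioms on the penalty function, each limit point is a KKT point or is degenerate. Degeneracy means that the extended Mangasarian–Fromovitz condition fails. That theorem is cited in [4] as the origin of this type of result for safeguarded methods. The framework was extended in [6] to non-safeguarded updates and a weaker regularity condition.

The proof in [3] starts by asking whether the multiplier estimates are bounded, and analyzes each answer separately. The same division appears in later proofs for related algorithms; see [8, Theorem 7], [4, Section 3.3] and [5, Lemmas 2.5, 3.2 and 3.3]. We show that one analysis suffices. We give the objective function a weight and normalize it together with the multipliers. The limiting weights $t$ (of $f$) and $\lambda_i$ (of $g_i$) satisfy

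$$t\,g_i(x_*)\le 0\le\lambda_i\,g_i(x_*),$$

whether or not the limit point $x_*$ is feasible. Both alternatives of the theorem can be read from this relation and one stationarity inequality.

The normalization is classical. The weight on the objective is due to John [7]. Limits of normalized penalty multipliers were used to derive optimality conditions at local minimizers by McShane [9] and, with an abstract set constraint, by Bertsekas and Ozdaglar [2]. At feasible points, it is also well known that approximate KKT conditions imply the Fritz John conditions; see, for example, [1]. The distinction between bounded and unbounded penalty parameters is taken from [3]. Our contribution is the arrangement of these ideas into a shorter proof with fewer ingredients.

Section 2 contains the algorithm and the complete proof. Section 3 compares it with earlier proofs. Section 4 gives the conclusions.

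**Notation.** We write $[v]_i$ for component $i$ of $v$, and $\mathbb R_+$, $\mathbb R_{++}$ for the nonnegative and the positive reals. The norm is Euclidean and $\mathcal P$ is the projection onto $\Omega$. For $p\in\Omega$ and $w\in\mathbb R^n$,

$$\mathcal P(w)=p\iff\langle p-w,\,z-p\rangle\ge0\quad\forall\,z\in\Omega. \tag{2}$$

(To check this standard fact, expand $\|p+s(z-p)-w\|^2-\|p-w\|^2$; let $s\downarrow0$ for one implication and put $s=1$ for the other.) In particular, for $x\in\Omega$,

$$\mathcal P(x-v)=x\iff\langle v,\,z-x\rangle\ge0\quad\forall\,z\in\Omega. \tag{3}$$

## 2 Model algorithm and convergence

The axioms, the algorithm and the two theorems below are those of [3]. Let $P(y,\rho,\bar\mu)$ be a real function on $\mathbb R\times\mathbb R_{++}\times\mathbb R_{++}$ with a continuous partial derivative $P'=\partial P/\partial y$. In the last two axioms, $\{\bar\mu_k\}$ is any sequence in a compact subinterval of $\mathbb R_{++}$.

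**Axiom A1:** $P'\ge0$ everywhere.

**Axiom A2:** If $\rho_k\to\infty$ and $y_k\to y>0$, then $P'(y_k,\rho_k,\bar\mu_k)\to\infty$.

**Axiom A3:** If $\rho_k\to\infty$ and $y_k\to y<0$, then $P'(y_k,\rho_k,\bar\mu_k)\to0$.

For $\rho,\mu\in\mathbb R^m_{++}$, the Augmented Lagrangian is

$$L(x,\rho,\mu)=f(x)+\sum_{i=1}^m P(g_i(x),[\rho]_i,[\mu]_i), \tag{4}$$

and $\nabla L$ is its gradient in $x$.

**Algorithm 1.** The data are $x_0\in\Omega$, $\rho_1,\mu_0\in\mathbb R^m_{++}$, $0<\tau<1<\gamma$, $0<\mu_{\min}<\mu_{\max}$, and positive tolerances $\varepsilon_k\to0$. Repeat the following steps for $k=1,2,\dots$

**Step 1.** *Subproblem.* Choose $\bar\mu_k\in[\mu_{\min},\mu_{\max}]^m$. By approximate minimization of $L(\cdot,\rho_k,\bar\mu_k)$, find $x_k\in\Omega$ with

$$\|\mathcal P[x_k-\nabla L(x_k,\rho_k,\bar\mu_k)]-x_k\|\le\varepsilon_k. \tag{5}$$

**Step 2.** *Multipliers.* For each $i$, put

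$$[\mu_k]_i=P'(g_i(x_k),[\rho_k]_i,[\bar\mu_k]_i). \tag{6}$$

**Step 3.** *Penalty parameters.* For each $i$, test the inequalities

$$\max\{0,g_i(x_k)\}\le\tau\max\{0,g_i(x_{k-1})\}, \tag{7}$$

$$|g_i(x_k)[\mu_k]_i|\le\tau\,|g_i(x_{k-1})[\mu_{k-1}]_i|. \tag{8}$$

Put $[\rho_{k+1}]_i=[\rho_k]_i$ if both hold, and $[\rho_{k+1}]_i=\gamma[\rho_k]_i$ otherwise.

**Definition.** Let $x\in\Omega$ and $I(x)=\{i\mid g_i(x)\ge0\}$. The point $x$ is *degenerate* if some $\lambda\in\mathbb R^m_+$ satisfies

$$\sum_{i\in I(x)}\lambda_i>0,\qquad \mathcal P\Big[x-\sum_{i\in I(x)}\lambda_i\nabla g_i(x)\Big]=x. \tag{9}$$

It is a *KKT point* of (1) if $g(x)\le0$ and some $\mu\in\mathbb R^m_+$ satisfies

$$[\mu]_i\,g_i(x)=0\ \ \forall\,i,\qquad \mathcal P\Big[x-\nabla f(x)-\sum_{i=1}^m[\mu]_i\nabla g_i(x)\Big]=x. \tag{10}$$

**Theorem 1.** *Step 1 can always be carried out.*

*Proof.* By compactness, $L(\cdot,\rho_k,\bar\mu_k)$ has a minimizer on $\Omega$. The first-order optimality condition and (3) show that the left side of (5) vanishes there. □

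**Theorem 2.** *Under the assumptions on (1) and Axioms A1–A3, every limit point $x_*$ of a sequence $\{x_k\}$ produced by Algorithm 1 is degenerate or is a KKT point of (1).*

*Proof.* Put $t_k=1/(1+\sum_i[\mu_k]_i)$. By A1, $(t_k,t_k\mu_k)$ lies in the unit simplex of $\mathbb R^{m+1}$. So there is a subsequence, along which all limits below are taken, such that

$$x_k\to x_*,\qquad t_k\to t\ge0,\qquad t_k\mu_k\to\lambda\ge0,\qquad t+\sum_i\lambda_i=1.$$

Let $p_k$ be the projected point in (5), so that $p_k-x_k\to0$. By (2) and (6), for every $z\in\Omega$,

$$\Big\langle\nabla f(x_k)+\sum_i[\mu_k]_i\nabla g_i(x_k)+p_k-x_k,\ z-p_k\Big\rangle\ge0.$$

Multiplying by $t_k$ and taking limits gives

$$\Big\langle t\nabla f(x_*)+\sum_i\lambda_i\nabla g_i(x_*),\ z-x_*\Big\rangle\ge0\quad\forall\,z\in\Omega. \tag{11}$$

Next, for each $i$,

$$t\,g_i(x_*)\le0\le\lambda_i\,g_i(x_*). \tag{12}$$

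Indeed, if (7) and (8) hold at all but finitely many iterations, their left sides tend to zero, so $g_i(x_*)\le0$ and $\lambda_ig_i(x_*)=\lim t_k[\mu_k]_i\,g_i(x_k)=0$. Otherwise $[\rho_k]_i\to\infty$. Then $g_i(x_*)>0$ gives $[\mu_k]_i\to\infty$ by A2, hence $t=0$; and $g_i(x_*)<0$ gives $[\mu_k]_i\to0$ by A3, hence $\lambda_i=0$. This proves (12).

By (12), $\lambda_i=0$ for $i\notin I(x_*)$. If $t=0$, then $\sum_{i\in I(x_*)}\lambda_i=1$, and (11) and (3) give (9). If $t>0$, then $g(x_*)\le0$ by (12), and (11) and (3) give (10) with $\mu=\lambda/t$. □

**Remark.** The proof of Theorem 2 uses neither the continuity of $P'$ nor the boundedness of $\Omega$. It applies to any closed convex $\Omega$ and any $P$ that is differentiable in $y$ and satisfies A1–A3, provided that the iterates and the limit point exist.

## 3 Comparison of proofs

Nothing in this section is needed for Theorem 2.

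### 3.1 Steps that have been removed

For unbounded multipliers, the proof in [3] has four steps:

- It selects a subsequence on which one fixed component of $\mu_k$ is largest.
- It rescales the stopping criterion by means of the inequality $\|\mathcal P(x+sv)-x\|\le\|\mathcal P(x+v)-x\|$ for $x\in\Omega$, $0\le s\le1$, which is quoted without proof.
- It extracts another subsequence.
- It bounds the multipliers of the inactive constraints, using A3 and the continuity of $P'$, and takes limits.

For bounded multipliers it starts again with a new subsequence, takes limits a second time, and examines the penalty parameters.

Here the unbounded case needs no argument of its own. Inequality (2) is preserved under multiplication by $t_k$, so no rescaling lemma is required. Relation (12) holds regardless of the size of the multipliers, so no bound on them is required. The cases $t=0$ and $t>0$ are separated only after all limits have been taken, in order to name the conclusion. Table 1 lists the differences.

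| | Proof in [3] | Section 2 |
|---|---|---|
| Refinements of the subsequence converging to $x_*$ | 3 | 1 |
| Limiting stationarity relations derived | 2 | 1 |
| Appeals to A3 | 2 | 1 |
| Monotonicity inequality for $\mathcal P$ | used | not used |
| Continuity of $\mathcal P$ | used | not used |
| Continuity of $P'$ | used | not used |

Table 1: Ingredients of the two proofs.

The recent analysis in [5, Sections 2 and 3] concerns a different algorithm and involves no projection. It first bounds the multipliers by a normalization argument inside a proof by contradiction, and then deduces feasibility from this bound in another lemma, before reaching the KKT conditions. In Section 2 the normalized limit itself supplies the KKT multiplier, and feasibility is the left half of (12).

### 3.2 Hypotheses that cannot be removed

The proof invokes each of A1, A2, A3, (7) and (8) once. Theorem 2 becomes false if any one of them is deleted.

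To see this, take $n=m=1$, $\Omega=[-2,2]$, $f(x)=ax$, $g(x)=x+b$, $\rho_1=\mu_0=1$, $\bar\mu_k\equiv1$ and $x_k\equiv0$. The point $0$ is interior and $g'(0)=1$, so it is not degenerate. It is a KKT point exactly when $a\le0$, $b\le0$ and $ab=0$. Let $P$ be a primitive in $y$ of the function given in Table 2.

| Deleted | $P'(y,\rho,\bar\mu)$ | $a$ | $b$ |
|---|---|---|---|
| A1 | $(2\rho y-1)e^{\rho y}$ | $1$ | $0$ |
| A2 | $\max\{0,y\}$ | $-1$ | $1$ |
| A3 | $1+\rho\max\{0,y\}$ | $-1$ | $-1$ |
| Test (7) | $\max\{0,\rho y-1\}$ | $0$ | $1$ |
| Test (8) | $e^{\rho y}$ | $-1/e$ | $-1$ |

Table 2: Counterexamples with one hypothesis deleted.

In every row the remaining axioms hold. In the first three rows $P'(b,\rho,1)=-a$ for all $\rho$. In the last two this equality holds for $\rho=1$, and the remaining test always succeeds, so $\rho_k\equiv1$. Thus $\nabla L(0,\rho_k,1)=0$ and (5) holds for all $k$, although $0$ is not a KKT point.

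## 4 Conclusions

Theorem 2 of [3] has been proved with its original hypotheses and conclusion. In particular, the proof covers infeasible limit points, inexact subproblem solutions and a separate penalty parameter for each constraint. Two qualifications apply:

1. The theorem and the normalization device are not new. The claim of greater simplicity rests on the comparison in Section 3.1. Our description of [6] is based on its abstract and on the account in [4], and its proofs are not part of that comparison.

2. The results of [4, 6] under weaker constraint qualifications give information about some degenerate limit points. They go beyond Theorem 2 and are not reproved here.

## References

[1] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva [2018], Strict constraint qualifications and sequential optimality conditions for constrained optimization, *Mathematics of Operations Research* 43, pp. 693–717.

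[2] D. P. Bertsekas and A. E. Ozdaglar [2002], Pseudonormality and a Lagrange multiplier theory for constrained optimization, *Journal of Optimization Theory and Applications* 114, pp. 287–343.

[3] E. G. Birgin, R. A. Castillo and J. M. Martínez [2005], Numerical comparison of Augmented Lagrangian algorithms for nonconvex problems, *Computational Optimization and Applications* 31, pp. 31–55.

[4] E. G. Birgin, A. De Marchi and P. Mehlitz [2026], Elastically safeguarded augmented Lagrangian methods, arXiv:2607.02697.

[5] E. G. Birgin, O. P. Ferreira, G. Haeser, J. G. Melo and L. F. Prudente [2026], Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds, arXiv:2612.00257.

[6] E. G. Birgin, G. Haeser, N. Maculan and L. Mallma Ramirez [2024], On the global convergence of a general class of augmented Lagrangian methods, preprint, *Optimization Online*.

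[7] F. John [1948], Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, pp. 187–204.

[8] C. Kanzow and D. Steck [2016], Augmented Lagrangian methods for the solution of generalized Nash equilibrium problems, *SIAM Journal on Optimization* 26, pp. 2034–2058. Theorem numbering as in arXiv:1807.04474.

[9] E. J. McShane [1973], The Lagrange multiplier rule, *American Mathematical Monthly* 80, pp. 922–925.
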